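# Step-down control of the false discovery proportion: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roquain (2011, Theorem 5.2) showed that a step-down rule turns a nested family of $k$-FWER controlling procedures into a procedure controlling the upper tail of the false discovery proportion (FDP), provided that the numbers of false and correct rejections are independent. This note gives a simpler proof of that theorem, with the same assumptions and conclusion. The idea is that, given the numbers of correct rejections, the FDP can exceed its target only when the number of rejections exceeds its own $(1-\alpha)$-quantile. This follows from an induction whose step is one line. The Lehmann–Romano, quantile-binomial and Romano–Wolf procedures are recovered as corollaries.

**Keywords:** multiple testing, false discovery proportion, $k$-family-wise error rate, step-down, quantile.

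## 1. Introduction

When many hypotheses are tested, it is often easy to bound the number of false discoveries at a fixed threshold. Bounding their proportion at a threshold chosen from the data is harder, because many thresholds have been examined. The main new result of the survey [9], its Theorem 5.2, says that a step-down search requires no correction for this under an independence assumption. We give a short explanation of this fact.

### 1.1. Setting

An observation $X$ has an unknown distribution $P$ in a model $\mathcal P$, and $m$ null hypotheses on $P$ are tested. The indexes of the true and false nulls form the sets $\mathcal H_0(P)$ and $\mathcal H_1(P)$, of sizes $m_0$ and $m_1=m-m_0$. A procedure is a measurable random subset $R=R(X)$ of $\{1,\dots,m\}$, and
$$
\mathrm{FDP}(R,P)=\frac{|R\cap\mathcal H_0(P)|}{|R|\vee 1},\qquad
k\text{-FWER}(R,P)=\mathbb P\big(|R\cap\mathcal H_0(P)|\ge k\big).
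$$
Throughout, $\alpha,\gamma\in(0,1)$ are fixed. We say that $R$ controls the FDP on $\mathcal P'\subset\mathcal P$ if $\mathbb P(\mathrm{FDP}(R,P)>\gamma)\le\alpha$ for every $P\in\mathcal P'$.

### 1.2. Previous work

Korn et al. [6] and Romano and Wolf [8] proposed to obtain FDP control from $k$-FWER control by letting $k$ grow with the number of rejections. Finite-sample results were proved by Lehmann and Romano [7, Theorem 3.1] for thresholds based on Markov's inequality, and by Guo and Romano [4] for binomial thresholds. Roquain [9] extended the argument of [7] to general nested families. A version of the result appears in [1, Proposition 3.1(i)], and a reformulation is the main tool of [2].

The proof in [9] is the simplest earlier proof of the general statement that we know. Like that of [7], it constructs the first step at which the correct rejections are too few. It then shows that an FDP exceedance at the final step forces a $k$-FWER error at that random step.

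We keep from [7, 9] the idea of conditioning on the false nulls and the elementary identity (2) below. The difference lies in the exceptional event. We take an upper tail of the number of rejections, whose probability is at most $\alpha$ by definition. We have not met this argument in the literature.

### 1.3. Overview

Section 2 gives the assumptions, the proof and the resulting theorem, and uses no outside result. Section 3 derives the usual procedures. Section 4 compares the proof with earlier ones.

## 2. FDP control

### 2.1. Nested family and step-down rule

Let $R_1,\dots,R_m$ be procedures and let $R_0=\emptyset$. Denote their numbers of false and correct rejections by
$$
V_\ell=|R_\ell\cap\mathcal H_0(P)|,\qquad S_\ell=|R_\ell\cap\mathcal H_1(P)|,\qquad 0\le\ell\le m,
$$
and write $S=(S_0,\dots,S_m)$. The assumptions of [9], required for every $P$ in a class $\mathcal P'\subset\mathcal P$, are the following.

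- **(ND)** $R_1\subset R_2\subset\dots\subset R_m$.
- **(FWC)** For $1\le\ell\le m$, if $m_1\ge(1-\gamma)(\ell-1)$, then $\mathbb P(V_\ell>\gamma\ell)\le\alpha$.
- **(DA)** For $1\le\ell\le m$, the variable $V_\ell$ is independent of $S$.

In [9], the premise of (FWC) is written $m_0\le m-\ell+\lfloor\gamma(\ell-1)\rfloor+1$ and its event is written $\{V_\ell\ge\lfloor\gamma\ell\rfloor+1\}$. The two forms are equivalent because $\ell-1-m_1$ and $V_\ell$ are integers.

The step-down rule selects $R_{\hat\ell}$, where
$$
\hat\ell=\max\big\{\ell\in\{0,\dots,m\}:\ |R_j|\ge j\text{ for all }j\le\ell\big\}.\tag{1}
$$
If $|R_{\hat\ell}|$ were larger than $\hat\ell$, we would have $\hat\ell<m$ and, by (ND), $|R_{\hat\ell+1}|\ge\hat\ell+1$, contradicting maximality. Hence
$$
|R_{\hat\ell}|=\hat\ell.\tag{2}
$$

### 2.2. The quantile argument

Fix $P\in\mathcal P'$. Since $S$ takes finitely many values, it suffices to bound the exceedance probability under $\mathbb Q=\mathbb P(\,\cdot\mid S=s)$, for each value $s=(s_0,\dots,s_m)$ of positive probability. By (DA), condition (FWC) still holds under $\mathbb Q$. Let
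$$
q=\max\big\{\ell\ge0:\ \mathbb Q(\hat\ell\ge\ell)>\alpha\big\}
$$
be the $(1-\alpha)$-quantile of $\hat\ell$. We claim that
$$
s_\ell\ge(1-\gamma)\ell\qquad\text{for }0\le\ell\le q.\tag{3}
$$
This is clear for $\ell=0$. Let $1\le\ell\le q$ and suppose that it holds for $\ell-1$. Since $m_1\ge s_{\ell-1}$, condition (FWC) applies at $\ell$, and
$$
\mathbb Q(V_\ell>\gamma\ell)\ \le\ \alpha\ <\ \mathbb Q(\hat\ell\ge\ell)\ \le\ \mathbb Q(V_\ell\ge\ell-s_\ell),\tag{4}
$$
where the last inequality comes from (1). Comparing the two ends gives $\ell-s_\ell\le\gamma\ell$, which proves (3).

By (2) and (3), when $\hat\ell\le q$ the procedure makes $\hat\ell$ rejections, of which at least $(1-\gamma)\hat\ell$ are correct. Therefore
$$
\mathbb Q\big(\mathrm{FDP}(R_{\hat\ell},P)>\gamma\big)\le\mathbb Q(\hat\ell>q)\le\alpha .
$$
This completes the proof of the following theorem.

**Theorem 2.1** (Roquain [9, Theorem 5.2]). *Suppose that $\{R_\ell\}_{1\le\ell\le m}$ satisfies (ND), (FWC) and (DA) on $\mathcal P'$, and define $\hat\ell$ by (1). Then*
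$$
\mathbb P\big(\mathrm{FDP}(R_{\hat\ell},P)>\gamma\big)\le\alpha\qquad\text{for all }P\in\mathcal P'.
$$

In words, (4) says that a step passed with probability more than $\alpha$ must sometimes be passed with at most $\gamma\ell$ false rejections. That one outcome shows that the step has enough correct rejections. After conditioning, their number is the same for all outcomes.

**Remark 2.2** (Conditional form). Conditions (FWC) and (DA) were used only to get the first inequality in (4). They can therefore be replaced by the single weaker condition
$$
\mathbb P(V_\ell>\gamma\ell\mid S)\le\alpha\ \text{ a.s.}\qquad\text{whenever } m_1\ge(1-\gamma)(\ell-1).\tag{5}
$$

**Remark 2.3** (Other error allowances). The linear form of $\gamma\ell$ plays no role. Let $b_0=0$ and $b_1,\dots,b_m\ge0$. Assume (ND), and assume that $\mathbb P(V_\ell>b_\ell\mid S)\le\alpha$ whenever $m_1\ge\ell-1-b_{\ell-1}$. The same induction gives $s_\ell\ge\ell-b_\ell$ for $\ell\le q$, so that $\mathbb P(V_{\hat\ell}>b_{\hat\ell})\le\alpha$. Taking $b_\ell=k-1$ for $\ell\ge1$ controls the $k$-FWER. Taking $b_\ell=\max(\gamma\ell,k-1)$ controls the $\gamma$-kFDP of [3].

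## 3. Classical procedures as corollaries

We now recover Corollaries 5.3–5.5 of [9]. Suppose that $p$-values $p_1,\dots,p_m\in[0,1]$ are available, with $\mathbb P(p_i\le u)\le u$ for $u\ge0$ and $i\in\mathcal H_0(P)$. Put
$$
k_\ell=\lfloor\gamma\ell\rfloor+1,\qquad n_\ell=m-\lceil(1-\gamma)(\ell-1)\rceil .
$$
The sequence $k_\ell$ is non-decreasing. The sequence $n_\ell$ is non-increasing and is positive for $\ell\le m$. In this notation, (FWC) requires $\mathbb P(V_\ell\ge k_\ell)\le\alpha$ whenever $m_0\le n_\ell$.

### 3.1. The Lehmann–Romano and quantile-binomial procedures

Take $R_\ell=\{i:p_i\le t_\ell\}$ for deterministic thresholds $0\le t_1\le\dots\le t_m$. Then (ND) holds and $S$ is a function of $(p_i)_{i\in\mathcal H_1(P)}$. Moreover, (1) is the usual step-down rule, which compares the ordered $p$-value $p_{(\ell)}$ with $t_\ell$. Consider
$$
t^{LR}_\ell=\frac{\alpha k_\ell}{n_\ell},\qquad
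t^{Q}_\ell=\max\big\{t\in[0,1]:\ \mathbb P(\mathcal B(n_\ell,t)\ge k_\ell)\le\alpha\big\},
$$
where $\mathcal B(n,t)$ is a binomial variable. Both sequences are non-decreasing, by the monotonicity of $k_\ell$ and $n_\ell$.

First suppose that
$$
\mathbb P\big(p_i\le u\mid (p_j)_{j\in\mathcal H_1(P)}\big)\le u\qquad\text{for all }u\ge0,\ i\in\mathcal H_0(P).\tag{6}
$$
This holds in particular when the null $p$-values are independent of the others. If $t_\ell\le t^{LR}_\ell$ and $m_0\le n_\ell$, Markov's inequality gives $\mathbb P(V_\ell\ge k_\ell\mid S)\le m_0t_\ell/k_\ell\le\alpha$. This is (5), so Remark 2.2 yields the first corollary.

**Corollary 3.1** ([7, 9]). *A step-down procedure with deterministic non-decreasing thresholds $t_\ell\le t^{LR}_\ell$ controls the FDP on the class of distributions satisfying (6).*

Next, let $\mathcal P^I$ be the class on which the null $p$-values are mutually independent and jointly independent of the others. Condition (DA) holds on $\mathcal P^I$. If $m_0\le n_\ell$, then $V_\ell$ is a sum of at most $n_\ell$ independent Bernoulli variables with parameters at most $t_\ell$. It is thus stochastically smaller than $\mathcal B(n_\ell,t_\ell)$, and (FWC) holds when $t_\ell\le t^Q_\ell$.

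**Corollary 3.2** ([4, 9]). *A step-down procedure with deterministic non-decreasing thresholds $t_\ell\le t^Q_\ell$ controls the FDP on $\mathcal P^I$.*

The choice $t_\ell=t^Q_\ell$ is the quantile-binomial procedure of [9]. The original thresholds of [7] and [4] have $m-\ell+k_\ell\ge n_\ell$ in place of $n_\ell$, so they are covered as well.

### 3.2. The Romano–Wolf procedure

Let $T_k=\{i:p_i\le\tau_k\}$, $1\le k\le m$, with possibly data-dependent thresholds $\tau_k\in[0,1]$. Assume that $T_1\subset\dots\subset T_m$ and that $k\text{-FWER}(T_k,P)\le\alpha$ for all $k$ and all $P\in\mathcal P$. With $T_{m+1}=T_m$, the rule of [8] selects
$$
\hat k=\min\big\{k\in\{1,\dots,m+1\}:\ \gamma(|T_k|+1)<k\big\}.
$$
The family $R_\ell=T_{k_\ell}$ satisfies (ND) and (FWC). In a Dirac configuration, meaning that $p_i=0$ almost surely for all $i\in\mathcal H_1(P)$, the vector $S$ is constant and (DA) holds too.

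It remains to identify the two rules. By (1), we have $|T_{k_{\hat\ell+1}}|\le\hat\ell$, which is trivial if $\hat\ell=m$. Hence $\hat k\le k_{\hat\ell+1}$, and $r=|T_{\hat k}|$ is at most $\hat\ell$. Conversely, $\gamma(r+1)<\hat k$ gives $k_{r+1}\le\hat k$, so $|T_{k_{r+1}}|\le r$ and $\hat\ell\le r$. The sets $T_{\hat k}$ and $R_{\hat\ell}$ are nested and, by (2), have the same size. They are therefore equal.

**Corollary 3.3** ([8], in the form given in [9]). *The procedure $T_{\hat k}$ controls the FDP on the class of Dirac configurations.*

## 4. Discussion

### 4.1. Comparison with the original proof

Besides (2) and the use of independence, the proof in [9] has four stages.

1. It introduces the random set $\mathcal L=\{\ell\ge1:\ \ell-S_\ell\ge k_\ell\}$ and identifies the exceedance event with $\{\hat\ell\in\mathcal L\}$.
2. It defines $\ell^\star=\min\mathcal L$ and transfers the error from step $\hat\ell$ to step $\ell^\star$.
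3. It bounds $m_0$ from the minimality of $\ell^\star$, treating $\ell^\star=1$ separately.
4. It applies (FWC) at the random index $\ell^\star$, treating $\mathcal L=\emptyset$ separately.

Section 2.2 replaces these stages by the comparison (4). It needs no auxiliary set, no transfer of an error between steps and no case distinction. The premise of (FWC) follows at once from the induction hypothesis, which also explains why it involves $\ell-1$ rather than $\ell$. If (FWC) holds without that premise, as in Section 3.2, the induction is unnecessary.

The earlier proof is already elementary, and the two are related: (3) amounts to $q<\ell^\star$. The saving comes from working with $q$, which makes it unnecessary to construct $\ell^\star$ and establish its properties.

### 4.2. Relation to other work

Guo, He and Sarkar [3, Theorem 3.1] give a very short proof of FDP control for the thresholds of [7], based on Simes' inequality. It concerns a different dependence assumption and uses the particular form of those thresholds. It also applies equally to the step-up rule, whereas the step-up analogue of Corollary 3.2 is false [1, Fact 3.3]. It therefore does not give Theorem 2.1. In our proof, the step-down rule enters through the last inequality of (4).

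Hemerik [5] also combines a quantile with conditioning on the false nulls. There, a quantile of resampled thresholds defines a new procedure. Here the procedure is unchanged, and the quantile $q$ appears only in the proof.

### 4.3. Conclusion

Given the numbers of correct rejections, every step that the procedure passes with probability more than $\alpha$ is a safe place to stop. This observation proves Theorem 5.2 of [9] in full. It relies on the $k$-FWER bounds remaining valid after conditioning, and gives no information when (5) fails.

## References

[1] S. Delattre and E. Roquain. New procedures controlling the false discovery proportion via Romano–Wolf's heuristic. *Ann. Statist.*, 43(3):1141–1177, 2015.

[2] S. Döhler and E. Roquain. Controlling false discovery exceedance for heterogeneous tests. arXiv:1912.04607, 2019.

[3] W. Guo, L. He and S. K. Sarkar. Further results on controlling the false discovery proportion. *Ann. Statist.*, 42(3):1070–1101, 2014.

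[4] W. Guo and J. P. Romano. A generalized Sidak–Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.*, 6(1):Art. 3, 2007.

[5] J. Hemerik. Resampling-based multi-resolution false discovery exceedance control. arXiv:2509.02376, 2025.

[6] E. L. Korn, J. F. Troendle, L. M. McShane and R. Simon. Controlling the number of false discoveries: application to high-dimensional genomic data. *J. Statist. Plann. Inference*, 124:379–398, 2004.

[7] E. L. Lehmann and J. P. Romano. Generalizations of the familywise error rate. *Ann. Statist.*, 33(3):1138–1154, 2005.

[8] J. P. Romano and M. Wolf. Control of generalized error rates in multiple testing. *Ann. Statist.*, 35(4):1378–1408, 2007.

[9] E. Roquain. Type I error rate control for testing many hypotheses: a survey with proofs. *J. Soc. Fr. Stat.*, 152(2):3–38, 2011. arXiv:1012.4078.
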